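\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\LL{\mathbb{L}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}
\def\cX{\mathcal{X}}
\def\sA{\mathsf{A}}
\def\sH{\mathsf{H}}
\def\bA{\mathbf{A}}
\def\bG{\mathbf{G}}
\def\bN{\mathbf{N}}
\def\bS{\mathbf{S}}
\def\fm{\mathfrak{m}}
\def\fl{\mathfrak{l}}
\def\fn{\mathfrak{n}}
\def\rc{{\rm c}}
\def\rs{{\rm s}}
\def\rF{{\rm F}}
\def\rO{{\rm O}}
\def\dg{\dagger}
\def\bra{\langle}
\def\ket{\rangle}
\def\wt{\widetilde}
\def\wh{\widehat}
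\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Bulk Universality of Defective Eigenvalues\\
and Generalized Condition Numbers for\\
Complex Random Matrices with Smooth Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random matrix with a density is almost surely diagonalizable, so a defective eigenvalue appears only after conditioning. We condition the $n\times n$ matrix $A+\sqrt{t/n}\,X$ to have, at a point $z$ in the bulk of its spectrum, Jordan blocks given by an arbitrary fixed Young diagram. Here $A$ is deterministic with bounded norm. The entries of $X$ are i.i.d.\ centered complex variables with isotropic covariance, and their density is smooth, decays rapidly, and satisfies an integrability condition. We treat two conditionings, one modeled on the collision of eigenvalues and one given by surface measure. We prove that the whole principal part of the resolvent at $z$, written in orthonormal frames and rescaled by two explicit numbers, converges in total variation as $n\to\infty$. The limit is explicit and depends only on the diagram and the conditioning. The generalized condition numbers of an eigenvalue of index $k$ are of order $n^{1-k/2}$. Under the collision conditioning their limits are the singular values of a product of rectangular Ginibre matrices and the inverse square root of a Wishart matrix. This law determines the Young diagram. In this setting the results answer a question of Morimoto, Katori, and Shirai.

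\vskip 0.2cm
\noindent Keywords: Defective eigenvalues, Generalized condition numbers, Non-Hermitian random matrices, Universality, Young diagrams, Pseudospectra

\vskip 0.2cm
\noindent{\it 2020 Mathematics Subject Classification:} 60B20; 15A12; 15A21; 15B52
\end{abstract}

\section{Introduction}

Let $z$ be an eigenvalue of a matrix $M\in\C^{n\times n}$. The sizes of the Jordan blocks at $z$ are the rows of a Young diagram $\mu$, the \textit{Jordan type} of $z$. The number $m$ of boxes is the algebraic multiplicity, and the number $k$ of columns is the \textit{index}. We denote the heights of the columns by
\[
h_1\ge h_2\ge\cdots\ge h_k=:r .
\]
Thus $h_1$ is the geometric multiplicity and $r$ is the number of largest blocks. The eigenvalue is \textit{defective} if $k\ge2$.

Let the columns of $V,W\in\C^{n\times m}$ be orthonormal bases of the right and the left generalized eigenspace of $z$. We call $V$ and $W$ \textit{frames}. Writing $\dg$ for the Hermitian conjugate, put
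\begin{equation}
B:=V^\dg(M-z)V,\qquad K:=W^\dg V,\qquad \wt B:=W^\dg(M-z)W=KBK^{-1}.
\label{eq:BK}
\end{equation}
The matrix $B$ is nilpotent of type $\mu$, and the overlap matrix $K$ is invertible. The spectral projection is $VK^{-1}W^\dg$, and
\begin{equation}
(\zeta-M)^{-1}=\sum_{j=0}^{k-1}\frac{VB^jK^{-1}W^\dg}{(\zeta-z)^{j+1}}+\rO(1),\qquad\zeta\to z .
\label{eq:Laurent}
\end{equation}
So the pair $(B,K)$ describes the principal part of the resolvent. We write
\[
\kappa_1\ge\cdots\ge\kappa_r>0
\]
for the non-zero singular values of $B^{k-1}K^{-1}$. As $\varepsilon\to0$, the component of the $\varepsilon$-pseudospectrum containing $z$ is asymptotically a disk of radius $(\varepsilon\kappa_1)^{1/k}$; see \cite[Section 52]{TE05}.

Morimoto, Katori, and Shirai \cite{MKS} studied \eqref{eq:Laurent} for a deterministic family of Toeplitz matrices. They split the leading coefficient into $r$ terms of rank one, one for each largest Jordan block, and called the norms of these terms \textit{generalized condition numbers}. If the Jordan basis is chosen so that the splitting is a singular value decomposition, these norms are $\kappa_1,\dots,\kappa_r$, and we adopt the name. Such quantities also occur in perturbation theory \cite{MBO97,Nak}, and in physics as the spectral response strength of an exceptional point \cite{Wie}. In item (3) of \cite[Section 5]{MKS}, the authors ask for standard ensembles and processes of random matrices with Jordan structure, and for universal laws of their defective eigenvalues and generalized condition numbers.

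For a simple eigenvalue the universal law is known. The study of $\kappa_1^2$ in the complex Ginibre ensemble began with Chalker and Mehlig \cite{CM98}. Bourgade and Dubach \cite{BD20} and Fyodorov \cite{Fyo18} proved that in the bulk
\begin{equation}
\frac{\kappa_1^2}{n(1-|z|^2)}\ \longrightarrow\ \frac1{\gamma_2}\qquad\mbox{in law},
\label{eq:BDF}
\end{equation}
where $\gamma_a$ denotes a gamma variable of shape $a$. Osman \cite{Osm} extended \eqref{eq:BDF} to matrices with independent centered entries, building on his work with Maltsev \cite{MO}. His theorem needs no smoothness, and it also covers the edge and the real eigenvalues of real matrices. These results do not apply to defective eigenvalues, which occur on a set of measure zero. We know of no earlier limit law for $k\ge2$, even for Gaussian matrices.

We consider the model
\begin{equation}
M=A+\sqrt{t/n}\,X .
\label{eq:model}
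\end{equation}
Here $A$ is deterministic with bounded norm, and $X$ has i.i.d.\ complex entries with a smooth density satisfying assumption (A1) of Section \ref{sec:laws}. For Gaussian $X$, this is the non-Hermitian matrix-valued Brownian motion started from $A$ and observed at time $t$. The diagram $\mu$ is arbitrary but fixed as $n\to\infty$. The point $z$ lies in the bulk, in the sense of assumption (A2). Our results are as follows.

\begin{description}
\item{(i)} We define two ways to condition on the Jordan type $\mu$ at $z$. The \textit{collision conditioning} is, for a single block, the limit of forcing $m$ eigenvalues into a shrinking disk. The \textit{surface conditioning} uses the Euclidean volume on the set of matrices of that type. For the Ginibre ensemble and $z=0$, the latter is the stationary law of a diffusion which preserves the Jordan type. (See Propositions \ref{thm:collision} and \ref{thm:process}.)

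\item{(ii)} There are explicit numbers $\sigma,\theta>0$, depending on $(A,t,z)$, such that under either conditioning the law of $(\sqrt{n\sigma}B,\sqrt{n\theta}K)$ is within $n^{-1/5}$ in total variation of a universal law, for large $n$. For the collision conditioning this law has density proportional to
\[
|\det K|^{2m}\det\big(I+(BK^{-1})^\dg BK^{-1}\big)^{2m}\,
e^{-\|K\|_\rF^2-\|B\|_\rF^2-\|KBK^{-1}\|_\rF^2}
\]
with respect to the measure $\nu^\rc(dB)\,dK$ of Section \ref{sec:ensembles}. Here $\|\cdot\|_\rF$ is the Frobenius norm. (See Theorem \ref{thm:main}.)

\item{(iii)} It follows that the numbers $n^{k-2}\sigma^{k-1}\theta^{-1}\kappa_j^2$ have a universal joint law. For the collision conditioning it is a determinantal ensemble built from the columns of $\mu$, and it determines $\mu$. If the largest Jordan block is unique, it reads
\begin{equation}
\frac{n^{k-2}\sigma^{k-1}}{\theta}\,\kappa_1^2\ \longrightarrow\
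\frac{\gamma_{h_1}\gamma_{h_2}\cdots\gamma_{h_{k-1}}}{\gamma_{m+1}},
\label{eq:gammas}
\end{equation}
with independent gamma variables. The law \eqref{eq:BDF} is the case of one box. (See Theorem \ref{thm:kappa}.)
\end{description}

Several of our tools come from earlier work. The partial Schur decomposition goes back to \cite{EKS94,Fyo18}. From Maltsev and Osman \cite{MO,Osm} we take the scheme of combining it with Gaussian integrals over spheres, a dual formula for moments of determinants, and Schur complements of the Hermitized resolvent. The scales $\sigma$ and $\theta$ appear in their papers. The Gaussian component of the noise is removed by the reverse heat flow of \cite{EPRSY}.

Three further points make the singular conditioning tractable. First, nilpotency of $B$ turns the integrals over frames into expectations for an explicit Gaussian matrix. Second, our estimates are uniform in the unbounded matrix $BK^{-1}$, so a scaling argument treats both conditionings at once. Third, we bound the conditioned mass polynomially for \textit{every} initial matrix. This allows the reverse heat flow to be used on a set of measure zero.

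Section \ref{sec:ensembles} introduces the ensembles and coordinates for them. Section \ref{sec:laws} states the main theorem and derives the law of the generalized condition numbers from it. The main theorem is proved for Gaussian noise in Section \ref{sec:Gauss} and for smooth noise in Section \ref{sec:smooth}. Section \ref{sec:future} lists open problems.

\section{Ensembles with Prescribed Jordan Type}
\label{sec:ensembles}

We always assume $n\ge2m$. We write $\|\cdot\|$ for the 2-norm and $\bra E\ket:=n^{-1}\tr E$. A \textit{Ginibre matrix} has i.i.d.\ standard complex Gaussian entries, with $\E|g|^2=1$. Delta functions of Hermitian matrices refer to the Lebesgue measure induced by $\|\cdot\|_\rF$. Given $M$, the frames $V$ and $W$ are chosen independently and uniformly among the orthonormal bases of the two generalized eigenspaces.

\subsection{Two conditionings}

Let $\cX_\mu(z)$ be the set of $n\times n$ matrices with Jordan type $\mu$ at $z$. Let $\cO_\mu$ be the manifold of nilpotent $m\times m$ matrices of type $\mu$. Let $\fn_\mu$ be the space of strictly block upper triangular matrices for the block sizes $h_1,\dots,h_k$. For almost every $B\in\fn_\mu$ the blocks $B_{j,j+1}$ are injective. Then $\dim\ker B^j=h_1+\dots+h_j$, so $B\in\cO_\mu$.

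We use two measures on $\cO_\mu$. The measure $\nu^\rc$ is the image of Haar measure on ${\rm U}(m)$ times Lebesgue measure on $\fn_\mu$ under $(u,B)\mapsto uBu^\dg$. The measure $\nu^\rs$ is the surface measure for $\|\cdot\|_\rF$. If $k=1$, both are the unit mass at $0$.

Every $M\in\cX_\mu(z)$ can be written as
\begin{equation}
M=z+U\begin{pmatrix}B&Y\\0&M'\end{pmatrix}U^\dg,\qquad U=(V\ V_\perp)\in{\rm U}(n),
\label{eq:Schur}
\end{equation}
with $B\in\cO_\mu$ and $M'$ invertible.

\begin{df}
The \textit{collision measure} $\omega^\rc$ is the image of
\[
|\det M'|^{2m}\,dU\,\nu^\rc(dB)\,dY\,dM'
\]
under \eqref{eq:Schur}. The \textit{surface measure} $\omega^\rs$ is the Riemannian volume of $\cX_\mu(z)$, which is a submanifold of $\C^{n\times n}$ by Proposition \ref{thm:coord}. Let $M$ have a continuous density $\rho$, and let $\bullet\in\{\rc,\rs\}$. If $0<\int\rho\,d\omega^\bullet<\infty$, the \textit{conditioned law} $\PP^\bullet_{\mu,z}$ is the normalization of $\rho\,d\omega^\bullet$.
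\end{df}

The following fact explains the first name.

\begin{prop}
\label{thm:collision}
Let $\mu=(m)$ be a single block, and let $\rho$ be a Schwartz function with $\int\rho\,d\omega^\rc>0$. Let $N_\varepsilon$ be the number of eigenvalues within distance $\varepsilon$ of $z$. As $\varepsilon\to0$, the law of $M$ given $N_\varepsilon\ge m$ converges weakly to $\PP^\rc_{\mu,z}$.
\end{prop}
\begin{proof}
Consider \eqref{eq:Schur} with $B$ upper triangular and with diagonal $\lambda_1,\dots,\lambda_m$. This decomposition counts a matrix once for each ordered $m$-tuple of its eigenvalues. Its Jacobian is $\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_j|\det(M'-\lambda_j)|^2$ \cite[Corollary 4.1]{MO}. For bounded continuous $\varphi$, dominated convergence gives
\[
\E\Big[\varphi(M)\binom{N_\varepsilon}{m}\Big]=c\,\varepsilon^{m(m+1)}\Big(\int\varphi\rho\,d\omega^\rc+{\rm o}(1)\Big),
\]
with $c=c(n,m)>0$. In the same way $\E\binom{N_\varepsilon}{m+1}=\rO(\varepsilon^{(m+1)(m+2)})$. The claim follows from $0\le\binom Nm-1_{(N\ge m)}\le(m+1)\binom N{m+1}$.
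\end{proof}

\subsection{Coordinates given by the two generalized eigenspaces}

Complete $W$ to a unitary matrix $(W\ W_\perp)$. Splitting $M-z$ by the spectral projection gives
\begin{equation}
M=z+VBK^{-1}W^\dg+W_\perp ZV_\perp^\dg,\qquad Z\in\C^{(n-m)\times(n-m)} .
\label{eq:coord}
\end{equation}
Let $\{C_a\}$ be a Frobenius-orthonormal basis of the $m\times m$ matrices commuting with $B$. Put
\begin{gather}
w^\rc:=1,\qquad w^\rs(B,K):=\det\Big(\tr\big[(C_aK^{-1})^\dg C_bK^{-1}\big]\Big)_{a,b},\nonumber\\
\fm^\bullet(dB,dK):=w^\bullet(B,K)\,|\det K|^{2m}\,\nu^\bullet(dB)\,dK .
\label{eq:m}
\end{gather}
The measure $\fm^\bullet$ does not depend on $n$. It is homogeneous under dilations of $B$ and of $K$ separately. Its degree in $B$ is non-negative, and its degree in $K$ is at least $2m^2$.

\begin{prop}
\label{thm:coord}
The set $\cX_\mu(z)$ is a complex submanifold of $\C^{n\times n}$. With uniformly chosen frames, $\omega^\bullet$ equals, up to a constant factor,
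\begin{equation}
w^\bullet(B,K)\,|\det K|^{2m}|\det Z|^{4m}\,\nu^\bullet(dB)\,
\delta(V^\dg V-I)dV\,\delta(W^\dg W-I)dW\,dZ .
\label{eq:omega}
\end{equation}
\end{prop}
\begin{proof}
Take $z=0$. We first let $B$ be any $m\times m$ matrix whose spectrum is disjoint from that of $M'$. Using locally smooth choices of frames, both \eqref{eq:Schur} and \eqref{eq:coord} are then coordinate systems on $\C^{n\times n}$ near a point of $\cX_\mu(0)$. Write $d[V]$ and $d[W]$ for the invariant measures on the Grassmannian. Let $\mathcal R$ be the determinant of the map $T\mapsto BT-TM'$.

A variation $V_\perp\xi$ of $V$ creates the lower left block $\xi B-M'\xi$ in \eqref{eq:Schur}. Hence
\begin{equation}
dM\propto|\mathcal R|^2\,d[V]\,dB\,dY\,dM' .
\label{eq:Jac1}
\end{equation}
Put $T:=K^{-1}W^\dg V_\perp$. The relation $K^{-1}W^\dg M=BK^{-1}W^\dg$ says that $Y=BT-TM'$, so $dY=|\mathcal R|^2dT$. In the chart $T$ we have
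\[
d[W]\propto\det(I+TT^\dg)^{-n}dT=|\det K|^{2n}dT .
\]
Finally $M'=V_\perp^\dg W_\perp Z$ and $|\det V_\perp^\dg W_\perp|=|\det K|$, so $dM'=|\det K|^{2(n-m)}dZ$. Therefore
\begin{equation}
dM\propto|\mathcal R|^4|\det K|^{-2m}\,d[V]\,d[W]\,dB\,dZ .
\label{eq:Jac2}
\end{equation}
For nilpotent $B$ we have $|\mathcal R|=|\det M'|^m=|\det K|^m|\det Z|^m$. The measure $\omega^\rc$ is \eqref{eq:Jac1} with $dB$ replaced by $\nu^\rc(dB)$, and the passage to \eqref{eq:Jac2} was made at fixed $B$. This gives the formula for $\omega^\rc$.

In these coordinates $\cX_\mu(0)$ is locally the set $\{B\in\cO_\mu\}$. The tangent space of $\cO_\mu$ consists of the commutators with $B$. It is the common kernel of the orthonormal functionals $\dot B\mapsto\tr C_a\dot B$. Differentiating $MV=VB$ and multiplying by $K^{-1}W^\dg$ gives
\[
\dot B=K^{-1}W^\dg\dot MV+[B,K^{-1}W^\dg\dot V],
\qquad\mbox{so}\qquad
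\tr C_a\dot B=\tr(VC_aK^{-1}W^\dg\dot M).
\]
As functionals of $\dot M$, these are complex linear and have Gram determinant $w^\rs$. In particular the submanifold is complex.

The delta function of independent complex linear functionals, times Lebesgue measure, is the surface measure of their kernel divided by their Gram determinant. Applying this to the two sides of \eqref{eq:Jac2} gives the formula for $\omega^\rs$. All factors are invariant under changes of frames. So choosing the frames uniformly replaces $d[V]\,d[W]$ by the measures in \eqref{eq:omega}.
\end{proof}

From now on we normalize $\omega^\bullet$ to be exactly \eqref{eq:omega}. For $z=0$ we have
\begin{equation}
\int e^{-n\|M\|_\rF^2}\,\omega^\bullet(dM)<\infty .
\label{eq:finite}
\end{equation}
For $\omega^\rc$ this is clear from the definition. For $\omega^\rs$ it holds because the closure of $\cX_\mu(0)$ is an algebraic cone, and algebraic varieties have locally finite volume.

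\subsection{A diffusion preserving the Jordan type}

\begin{prop}
\label{thm:process}
Let $\Delta$ be the Laplace--Beltrami operator of $\cX_\mu(0)$. The Brownian motion $(M(s))_{s\ge0}$ with generator $\Delta/(4n)$ stays in $\cX_\mu(0)$ for all time. The surface conditioning of the density $\rho\propto e^{-n\|M\|_\rF^2}$ is a reversible law for the process $e^{-s/2}M(e^s-1)$.
\end{prop}
\begin{proof}
The induced metric is K\"ahler. Hence every holomorphic polynomial of $M(s)$ is a conformal local martingale up to the explosion time. The entries have quadratic variation $\rO(s)$, so at a finite explosion time $M(s)$ has a limit outside $\cX_\mu(0)$.

The set $\cX_\mu(0)$ is defined by prescribing the ranks of $M,\dots,M^{k+1}$, so one of these ranks drops in the limit. For each power take a minor of the prescribed size which is non-zero at $s=0$. The product of these minors tends to zero. This has probability zero, since the product is a time-changed planar Brownian motion started away from the origin.

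As $\cX_\mu(0)$ is a cone, the rescaled process has generator $(4n)^{-1}(\Delta-n\nabla\|M\|_\rF^2\cdot\nabla)$. This operator is symmetric for $e^{-n\|M\|_\rF^2}\omega^\rs(dM)$.
\end{proof}

\section{Universal Laws}
\label{sec:laws}

\subsection{The principal part of the resolvent}

For the model \eqref{eq:model} and $\eta>0$, set
\[
H:=\big((A-z)^\dg(A-z)+\eta^2\big)^{-1},\qquad
\wt H:=\big((A-z)(A-z)^\dg+\eta^2\big)^{-1}.
\]
We fix $L\ge1$ and make two assumptions.
\begin{description}
\item{(A1)} The entries of $X$ are i.i.d., with $\E x=\E x^2=0$ and $\E|x|^2=1$. Their density $f$ is a Schwartz function on $\C$, and $\int_{\{f>0\}}|\Delta^jf/f|^pf<\infty$ for all $j,p\ge1$. Here $\Delta$ is the Laplacian on $\C$.
\item{(A2)} We have $\|A-z\|\le L$ and $L^{-1}\le t\le L$. The equation $t\bra H\ket=1$ has a solution $\eta\ge L^{-1}$.
\end{description}
Assumption (A1) holds, for instance, for the Gaussian density and for the density proportional to $e^{-c|x|^4}$ with variance one. Assumption (A2) is the bulk condition. The solution $\eta$ is unique, and with it we define
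\begin{gather}
\alpha_1:=\eta^2\bra H\wt H\ket,\qquad\alpha_2:=\bra H^2\ket,\qquad\beta:=\bra(A-z)H^2\ket,\nonumber\\
\sigma:=\alpha_1+\frac{|\beta|^2}{\alpha_2},\qquad\theta:=\frac{\eta^2}{t^2\sigma},\qquad
\wh B:=\sqrt{n\sigma}\,B,\qquad\wh K:=\sqrt{n\theta}\,K .
\label{eq:scales}
\end{gather}
We also put
\[
R(B,K)^2:=\|K\|_\rF^2+\|B\|_\rF^2+\|KBK^{-1}\|_\rF^2,\qquad
\cD_\varrho(B,K):=\det\big(I+\varrho^2(BK^{-1})^\dg BK^{-1}\big).
\]

\begin{thm}
\label{thm:main}
Let $\mu$ be any Young diagram with $m$ boxes, and let $\bullet\in\{\rc,\rs\}$. The measure
\[
e^{-R^2}\,\cD_1^{2m}\,\fm^\bullet(dB,dK)
\]
is finite; let $\LL^\bullet_\mu$ be its normalization. There is $n_0=n_0(m,f,L)$ such that, under {\rm(A1)} and {\rm(A2)} and for $n\ge n_0$, the conditioned law $\PP^\bullet_{\mu,z}$ of \eqref{eq:model} is defined, and under it
\[
d_{\rm TV}\big({\rm Law}(\wh B,\wh K),\,\LL^\bullet_\mu\big)\le n^{-1/5}.
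\]
\end{thm}

\begin{ex}
For $A=0$ and $t=1$, the bulk is the disk $|z|<1$, with $\sigma=1$ and $\theta=1-|z|^2$.

Next let $A$ be the nilpotent shift matrix, the initial state considered by Burda et al.\ \cite{Burda15} and in \cite{MKS}. It differs from a cyclic permutation by rank one, so
\[
\bra H\ket\to\big\{(1+|z|^2+\eta^2)^2-4|z|^2\big\}^{-1/2}.
\]
Hence (A2) holds for large $n$ and a suitable $L$ whenever $\big|1-|z|^2\big|<t$. There, a conditioned defective eigenvalue depends on the initial Jordan block of size $n$ only through $\sigma$ and $\theta$ in the limit.
\end{ex}

\subsection{Generalized condition numbers}

The non-zero squared singular values of $\wh B^{k-1}\wh K^{-1}$ are
\[
x_j:=n^{k-2}\sigma^{k-1}\theta^{-1}\kappa_j^2,\qquad j=1,\dots,r .
\]
By Theorem \ref{thm:main} they have a universal limit for both conditionings. For the collision conditioning the limit has a simple description.

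\begin{thm}
\label{thm:kappa}
Assume {\rm(A1)} and {\rm(A2)}. Under $\PP^\rc_{\mu,z}$ the following holds.
\begin{description}
\item{\rm(i)} For $n\ge n_0$, the law of $(x_1,\dots,x_r)$ is within $n^{-1/5}$ in total variation of the law of the squared singular values of
\begin{equation}
G_1G_2\cdots G_{k-1}(G_0^\dg G_0)^{-1/2}.
\label{eq:product}
\end{equation}
The $G_j$ are independent Ginibre matrices, of size $(m+r)\times r$ for $j=0$ and $h_j\times h_{j+1}$ for $j\ge1$. For $r=1$ this is \eqref{eq:gammas}.
\item{\rm(ii)} The limit law has density proportional to $\prod_{a<b}(x_a-x_b)\,\det\big(\varphi_a(x_b)\big)_{a,b=1}^r$, where
\[
\varphi_a(x):=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\Gamma(m+r+a-s)\prod_{j=1}^{k-1}\Gamma(h_j-r+s)\,x^{-s}ds .
\]
\item{\rm(iii)} Different Young diagrams have different limit laws.
\end{description}
\end{thm}
\begin{proof}
(i) By Theorem \ref{thm:main} it suffices to find the weak limit for Gaussian $X$ with $A=0$, $z=0$, and $t=1$. Then $\sigma=\theta=1$. In \eqref{eq:Schur} we may take $B\in\fn_\mu$, and $B$, $Y$, $M'$ are independent. The free entries of $B$ and $Y$ are Gaussian with variance $1/n$, and $M'$ has density proportional to $|\det M'|^{2m}e^{-n\|M'\|_\rF^2}$.

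We have $K^{-1}W^\dg U=(I\ T)$, with $T$ as in the proof of Proposition \ref{thm:coord}. Let $T_k$ and $Y_k$ consist of the last $r$ rows of $T$ and $Y$. The only non-zero block of $B^{k-1}$ is $B_{12}\cdots B_{k-1,k}$, and it lies in the last block column. So the $\kappa_j$ are the singular values of
\[
B_{12}\cdots B_{k-1,k}\,\Omega^{-1/2},\qquad\Omega:=(I+T_kT_k^\dg)^{-1}.
\]
The last $r$ rows of $Y=BT-TM'$ read $Y_k=-T_kM'$. Thus $T_k$ is independent of $B$, and its density is proportional to
\[
\int|\det M'|^{2(m+r)}e^{-n\tr M'^\dg(I+T_k^\dg T_k)M'}dM'\ \propto\ \det(I+T_kT_k^\dg)^{-n-r}.
\]
The image of $dT_k$ under $T_k\mapsto Q=T_kT_k^\dg$ is proportional to $(\det Q)^{n-m-r}dQ$, and $dQ=(\det\Omega)^{-2r}d\Omega$. Hence $\Omega$ has density proportional to
\[
(\det\Omega)^m\det(I-\Omega)^{n-m-r},\qquad0<\Omega<I .
\]
So $n\Omega$ converges in law to $G_0^\dg G_0$, which gives \eqref{eq:product}. If $r=1$, then $G_0^\dg G_0$ is a $\gamma_{m+1}$ variable, and $G_j$ multiplies the squared norm of a vector by an independent $\gamma_{h_j}$.

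(ii) The eigenvalues of $(G_0^\dg G_0)^{-1}$ have a density of the stated form, with the functions $x^{-m-r-a}e^{-1/x}$. Their Mellin transforms are $\Gamma(m+r+a-s)$. Kuijlaars and Stivigny \cite[Theorem 2.1]{KS14} proved that, for a matrix with $r$ columns, left multiplication by an independent Ginibre matrix with $h\ge r$ rows preserves this form. It replaces each function by its Mellin convolution with $x^{h-r}e^{-x}$. Applying this $k-1$ times gives (ii).

(iii) The number of points is $r$. The determinant of a Wishart matrix is a product of independent gamma variables, so in the limit
\[
\E(x_1\cdots x_r)^s=\prod_{a=1}^r\Big\{\frac{\Gamma(m+a-s)}{\Gamma(m+a)}\prod_{j=1}^{k-1}\frac{\Gamma(h_j-r+a+s)}{\Gamma(h_j-r+a)}\Big\}.
\]
If this function has no negative pole, then $k=1$. Otherwise its largest negative pole is $r-1-h_{k-1}$. Dividing out the corresponding factors and repeating recovers all the heights.
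\end{proof}

Products such as \eqref{eq:product} have been studied for their own sake \cite{AIK13,For14}. Appendix \ref{sec:two} computes both conditionings for a block of size two directly from $\LL^\bullet_\mu$.

\section{Gaussian Noise}
\label{sec:Gauss}

In the rest of the proof we take $z=0$, by replacing $A$ with $A-z$, and we omit the superscript $\bullet$. In this section $C$ denotes constants depending only on $m$.

Put $\tau:=t/n$. Let $\cM_{A,t}$ be the image under $M\mapsto(B,K)$ of the measure
\[
(\pi\tau)^{-n^2}e^{-\|M-A\|_\rF^2/\tau}\,\omega(dM).
\]
We denote the total mass of a measure by $|\cdot|$.

\begin{prop}
\label{thm:Gauss}
The measure $e^{-R^2}\cD_1^{2m}\fm$ is finite, and the following holds.
\begin{description}
\item{\rm(i)} For all $A$ and all $t>0$, we have $|\cM_{A,t}|\le\Upsilon^C$, where $\Upsilon:=n+\|A\|+t+t^{-1}$.
\item{\rm(ii)} There is $c_0=c_0(m)>0$ with the following property. Suppose that $t\bra H\ket=1$ has a solution $\eta>0$ and that
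\begin{equation}
\|A\|,\ t,\ t^{-1},\ \eta^{-1}\ \le\ \Lambda:=n^{c_0}.
\label{eq:regime}
\end{equation}
If $n$ is large in terms of $m$, then $|\cM_{A,t}|\ge n^{-C}$. Moreover, under $\cM_{A,t}/|\cM_{A,t}|$ the law of $(\wh B,\wh K)$ is within $n^{-2/9}$ of $\LL_\mu$ in total variation.
\end{description}
\end{prop}

For arbitrary $A$ and $t$, we define $\eta^2$ as the maximizer on $[\tau,\infty)$ of the strictly concave function
\[
\phi(x):=-x/\tau+\log\det(x+A^\dg A).
\]
Since $\phi'(x)\le n/x-1/\tau$, we have $\tau\le\eta^2\le t$. In the situation of (ii) this is the same $\eta$ as before. Note that $e^{\eta^2/\tau}\det H=e^{-\phi(\eta^2)}$.

In the situation of (ii), we write $\rO_*(a)$ for a quantity bounded by $\Lambda^Ca$. These exponents $C$ do not depend on $c_0$, which will be chosen small at the end. The numbers $\alpha_1,\alpha_2,\sigma,\theta$ and their inverses are $\rO_*(1)$.

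\subsection{An exact formula}

By \eqref{eq:omega}, $\cM_{A,t}=F\,\fm$, where
\[
F(B,K)=\int\delta(V^\dg V-I)\,\delta(W^\dg W-I)\,\delta(W^\dg V-K)\,
|\det Z|^{4m}\,\frac{e^{-\|M-A\|_\rF^2/\tau}}{(\pi\tau)^{n^2}}\,dV\,dW\,dZ
\]
and $M$ is given by \eqref{eq:coord}. Only $\|K\|<1$ contributes. Taking the Hermitian conjugate of \eqref{eq:coord} shows that
\begin{equation}
F\mbox{ is unchanged by }(A,B,K)\mapsto(A^\dg,\wt B^\dg,K^\dg).
\label{eq:symmetry}
\end{equation}
Write $W=VK^\dg+V_\perp\Xi$, and set
\[
A':=V_\perp^\dg AV_\perp,\qquad A_{12}:=V^\dg AV_\perp,\qquad
A_\circ:=W_\perp^\dg(A-VBK^{-1}W^\dg)V_\perp .
\]
Split $M-A$ into the blocks $(M-A)V$, $W^\dg(M-A)V_\perp$, and $W_\perp^\dg(M-A)V_\perp=Z-A_\circ$. This gives
\begin{align}
F={}&\int\frac{dV}{(\pi\tau)^{nm}}\,\delta(V^\dg V-I)\,e^{-\|AV-VB\|_\rF^2/\tau}\nonumber\\
&\times\int\frac{d\Xi}{(\pi\tau)^{(n-m)m}}\,\delta(\Xi^\dg\Xi-I+KK^\dg)\,
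e^{-\|A'^\dg\Xi-\Xi\wt B^\dg+A_{12}^\dg K^\dg\|_\rF^2/\tau}\ \Psi,
\label{eq:exact}
\end{align}
where $\Psi:=\E|\det(A_\circ+\sqrt\tau\,G)|^{4m}$ and $G$ is a Ginibre matrix.

\subsection{Integrals over frames}

The two integrals in \eqref{eq:exact} have the same form. Let $\sA$ be either $A$ or $A'^\dg$, and let $n'$ be its size. Put $\sH:=(\sA^\dg\sA+\eta^2)^{-1}$ and $\wt\sH:=(\sA\sA^\dg+\eta^2)^{-1}$. In this subsection $B$ is any nilpotent $m\times m$ matrix, $V,D\in\C^{n'\times m}$, and $Q$ is positive definite. Completing the square gives
\[
\|\sA V-VB-D\|_\rF^2+\eta^2\|V\|_\rF^2=\tr\xi^\dg\sH^{-1}\xi+\eta^2\tr(VB+D)^\dg\wt\sH(VB+D),
\]
where $\xi:=V-\sH\sA^\dg(VB+D)$. The map $V\mapsto\sH\sA^\dg VB$ is nilpotent, so $V\mapsto\xi$ has Jacobian one.

Let $\mathbf P$ be the Gaussian law of $V$ under which the columns of $\xi$ are independent and centered, with covariance $\tau\sH$. Then
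\begin{gather}
\frac{dV}{(\pi\tau)^{n'm}}\,\delta(V^\dg V-Q)\,e^{-\|\sA V-VB-D\|_\rF^2/\tau}
=(\det\sH)^me^{\eta^2\tr Q/\tau}\,\cI(dV),
\label{eq:frame}\\
\cI(dV):=\exp\Big\{-\frac{\eta^2}{\tau}\tr(VB+D)^\dg\wt\sH(VB+D)\Big\}\,\delta(V^\dg V-Q)\,\mathbf P(dV).
\nonumber
\end{gather}

\begin{lem}
\label{thm:frame}
\begin{description}
\item{\rm(i)} We always have $|\cI|\le\Upsilon^C(1+\|B\|)^C$. If $D=0$ and $Q=I$, this bound may be multiplied by $\exp\{-\eta^2\|B\|_\rF^2/(\tau(\eta^2+\|A\|^2))\}$.
\item{\rm(ii)} Assume \eqref{eq:regime}, $B,D=\rO_*(n^{-1/2})$, and $Q=I+\rO_*(n^{-1})$. Fix at most $C$ matrices $E\in\C^{n'\times n'}$ and $E'\in\C^{n'\times m}$ of norm $\rO_*(1)$. There is a set $\cG$ with $\cI(\cG^c)\le n^Ce^{-\Lambda}$ on which
\begin{equation}
V^\dg EV=\tau\tr(E\sH)\,I+\rO_*(n^{-1/4}),\qquad V^\dg E'=\rO_*(n^{-1/4}).
\label{eq:conc}
\end{equation}
Moreover, with $q_0:=(n/(2\pi t^2\alpha_2))^{m^2/2}$,
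\[
\cI(\cG)=q_0\Big[\exp\Big\{-n\sigma\|B\|_\rF^2-\frac{\eta^2}{\tau}\tr D^\dg\wt\sH D\Big\}+\rO_*(n^{-1/4})\Big].
\]
\end{description}
\end{lem}
\begin{proof}
(i) Write $V=V_0+V_1$, where $V_0$ keeps the first $m$ rows and $V_1$ keeps the others. The inverse covariance of $\mathbf P$ has norm at most
\[
\tau^{-1}(\eta^2+\|A\|^2)(1+\|B\|/\eta)^2 .
\]
So the conditional density of $V_0$ given $V_1$ is at most $\Upsilon^C(1+\|B\|)^C$. For square complex matrices, the image of $dV_0$ under $V_0\mapsto V_0^\dg V_0$ is a constant times Lebesgue measure on the positive cone. Hence, for every event $\mathcal E$ depending only on $V_1$,
\begin{equation}
\int_{\mathcal E}\delta(V^\dg V-Q)\,d\mathbf P\le\Upsilon^C(1+\|B\|)^C\,\mathbf P(\mathcal E).
\label{eq:rows}
\end{equation}
Together with $\wt\sH\ge(\eta^2+\|A\|^2)^{-1}$, this proves (i).

(ii) \textit{Traces.} After padding with zeros and a unitary conjugation, $A'$ differs from $A$ by rank at most $2m$. So for both choices of $\sA$, up to errors $\rO_*(n^{-1})$,
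\[
\tau\tr\sH=1,\qquad\frac{\eta^2}n\tr\sH\wt\sH=\alpha_1,\qquad\frac1n\tr\sH^2=\alpha_2,\qquad|\beta'|=|\beta|,
\]
where $\beta':=n^{-1}\tr\sA\sH^2$. Solving for $V$ gives
\begin{equation}
V=\sum_{j=0}^{m-1}(\sH\sA^\dg)^j(\xi+\sH\sA^\dg D)B^j .
\label{eq:Vxi}
\end{equation}

\textit{Concentration.} Add $I$ and $\wt\sH$ to the matrices $E$, and add $\sqrt n\,\wt\sH D$ to the matrices $E'$. The entries of $\xi^\dg E\xi-\tau\tr(E\sH)I$, of $\xi^\dg E'$, and of the first $m$ rows of $\xi$ are centered Gaussian polynomials of degree at most two. Their variances are $\rO_*(n^{-1})$. Such polynomials have exponential tails, so all of them are $\rO_*(n^{-1/2})$ with probability at least $1-e^{-\Lambda}$.

By \eqref{eq:Vxi}, with that probability $V_1$ satisfies \eqref{eq:conc} with errors $\rO_*(n^{-1/2})$. Let $\cG$ be the set where $V_1$ has this property and $V^\dg V=Q$. Then \eqref{eq:rows} gives the bound on $\cI(\cG^c)$. On $\cG$ we have $V_0^\dg V_0=Q-V_1^\dg V_1=\rO_*(n^{-1/2})$, and \eqref{eq:conc} follows. In particular, on $\cG$,
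\begin{equation}
\frac{\eta^2}{\tau}\tr(VB+D)^\dg\wt\sH(VB+D)=n\alpha_1\|B\|_\rF^2+\frac{\eta^2}{\tau}\tr D^\dg\wt\sH D+\rO_*(n^{-1/4}).
\label{eq:exponent}
\end{equation}

\textit{The density of $V^\dg V$.} By \eqref{eq:Vxi}, $V$ has mean $v=\rO_*(n^{-1/2})$ and covariance operator $\Sigma=\tau\sH\otimes I+\rO_*(n^{-3/2})$. Also,
\begin{equation}
\E\,V^\dg V=I+t\big(\overline{\beta'}B+\beta'B^\dg\big)+\rO_*(n^{-1}).
\label{eq:mean}
\end{equation}
Let $\chi(\Theta)$, for Hermitian $\Theta$, be the characteristic function of $\sqrt n(V^\dg V-\E V^\dg V)$. Let $\underline\Theta$ be the operator $V\mapsto V\Theta$. For $\Theta=\rO_*(1)$, the Gaussian integral gives
\begin{align*}
\log\chi(\Theta)&=\sum_{j\ge2}(i\sqrt n)^j\Big\{\frac1j{\rm Tr}\,(\Sigma\underline\Theta)^j
+\tr\big[v^\dg\,\underline\Theta(\Sigma\underline\Theta)^{j-1}v\big]\Big\}\\
&=-\tfrac12t^2\alpha_2\|\Theta\|_\rF^2+\rO_*(n^{-1/2}).
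\end{align*}
The operator $\underline\Theta$ has at least $n'$ singular values equal to $\|\Theta\|$, and $\Sigma\ge\Lambda^{-C}/n$. So for all $\Theta$,
\[
|\chi(\Theta)|\le\big|\det(I-i\sqrt n\,\Sigma^{1/2}\underline\Theta\Sigma^{1/2})\big|^{-1}\le\big(1+\Lambda^{-C}\|\Theta\|^2/n\big)^{-n'/2}.
\]
The integral of the right side over $\|\Theta\|\ge\Lambda^{C+1}$ is smaller than any power of $n$. By Fourier inversion, the density of $V^\dg V$ at $Q$ is
\[
q_0\Big[\exp\Big\{-\frac{n\|Q-\E V^\dg V\|_\rF^2}{2t^2\alpha_2}\Big\}+\rO_*(n^{-1/2})\Big]
=q_0\Big[e^{-n|\beta|^2\|B\|_\rF^2/\alpha_2}+\rO_*(n^{-1/2})\Big].
\]
The last step uses \eqref{eq:mean} and $\tr B^2=0$. By \eqref{eq:rows}, the part of this density coming from $\cG^c$ is negligible. Combining it with \eqref{eq:exponent} and $\sigma=\alpha_1+|\beta|^2/\alpha_2$ completes the proof.
\end{proof}

\subsection{The moment of the determinant}

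For $y>0$ put
\[
\bA:=\begin{pmatrix}0&A\\A^\dg&0\end{pmatrix},\qquad\bG(y):=(\bA-iy)^{-1},\qquad\mbox{so that}\quad
\bG(\eta)=\begin{pmatrix}i\eta\wt H&AH\\HA^\dg&i\eta H\end{pmatrix}.
\]
We use two standard block identities. If $(U\ U_\perp)$ is unitary and $\bA_\perp:=U_\perp^\dg\bA U_\perp$, then
\begin{equation}
\begin{gathered}
\det(\bA_\perp-iy)=\det(\bA-iy)\det(U^\dg\bG U),\\
U_\perp(\bA_\perp-iy)^{-1}U_\perp^\dg=\bG-\bG U(U^\dg\bG U)^{-1}U^\dg\bG .
\end{gathered}
\label{eq:block}
\end{equation}
First take $U=V\oplus V$. Put $\bG_V:=U^\dg\bG(\eta)U$ and $H':=(A'^\dg A'+\eta^2)^{-1}$. By \eqref{eq:block} and the Schur complement formula (compare \cite[Lemma 2.7]{Osm}),
\begin{equation}
\det H'=\frac{\det H}{|\det\bG_V|},\qquad
\mbox{upper left block of }\bG_V^{-1}=-i\eta\,(I+A_{12}H'A_{12}^\dg).
\label{eq:GV}
\end{equation}
Since ${\rm Im}\,\bG(\eta)\ge\eta/(\eta^2+\|A\|^2)$, we always have $\det H'\le\Upsilon^C\det H$.

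Next put $U_1:=W\oplus V$, $U_2:=V\oplus W$, $\bG_{ab}:=U_a^\dg\bG(y)U_b$, and
\[
\bS:=\bG_{22}-\bG_{21}\bG_{11}^{-1}\bG_{12},\qquad
\bN:=\begin{pmatrix}0&BK^{-1}\\(BK^{-1})^\dg&0\end{pmatrix}.
\]
The Hermitization of $A_\circ$ is the compression of $\bA-U_2\bN U_2^\dg$ to the orthogonal complement of $U_1$. So \eqref{eq:block} gives $\|\bS\|\le1/y$ and
\[
\det(y^2+A_\circ^\dg A_\circ)=\det(y^2+A^\dg A)\,|\det\bG_{11}|\,|\det(I-\bN\bS)| .
\]
For any $\varrho>0$ we have $|\det(I-i\varrho\bN)|=\cD_\varrho$ and $\|(I-i\varrho\bN)^{-1}\bN\|\le1/\varrho$. Define $\phi_\circ$ like $\phi$, with $A_\circ$ in place of $A$. Factoring out $I-i\varrho\bN$, we obtain
\begin{equation}
e^{\phi_\circ(y^2)}=e^{\phi(y^2)}\,|\det\bG_{11}|\,\cD_\varrho\,|\det(I+\mathbf E)|,\qquad
\|\mathbf E\|\le\|\bS-i\varrho\|/\varrho .
\label{eq:detratio}
\end{equation}
The bound on $\mathbf E$ does not involve the size of $BK^{-1}$.

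\begin{lem}
\label{thm:det}
\begin{description}
\item{\rm(i)} We always have $\Psi\le\Upsilon^C\cD_1^{2m}e^{2m\phi(\eta^2)}$.
\item{\rm(ii)} Under \eqref{eq:regime}, uniformly in $V$, $W$, and $B$,
\[
\Psi=c_m\,\tau^{-4m^2}(n\alpha_2)^{-2m^2}e^{2m\phi_\circ(\eta^2)}\big(1+\rO_*(n^{-1/2})\big),
\]
where $c_m>0$ depends only on $m$.
\end{description}
\end{lem}
\begin{proof}
The duality formula recalled in Appendix \ref{sec:dual} reads
\begin{equation}
\Psi=c'_m\,\tau^{-4m^2}\int_{(0,\infty)^{2m}}\prod_{a<b}(x_a-x_b)^2\prod_ae^{\phi_\circ(x_a)}\,dx .
\label{eq:dual}
\end{equation}

(i) For $x\ge\tau$, \eqref{eq:detratio} with $\varrho=1$ gives $e^{\phi_\circ(x)}\le\Upsilon^C\cD_1e^{\phi(x)}$. For $x<\tau$ we have $\phi_\circ(x)\le\phi_\circ(\tau)+1$. Moreover $\phi\le\phi(\eta^2)$ on $[\tau,\infty)$, and $\phi'\le-1/(2\tau)$ on $[2t,\infty)$. Inserting these bounds in \eqref{eq:dual} proves (i).

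(ii) The matrix $W_\perp A_\circ V_\perp^\dg$ differs from $A$ by rank at most $3m$. Hence, whatever its norm is,
\[
\phi_\circ'(\eta^2)=\rO_*(1),\qquad\phi_\circ''(\eta^2)=-n\alpha_2+\rO_*(1),\qquad|\phi_\circ'''(x)|\le2n/x^3 .
\]
Substitute $x=\eta^2+u/\sqrt{n\alpha_2}$. For $|u|\le\Lambda$ we get
\[
\phi_\circ(x)-\phi_\circ(\eta^2)=-u^2/2+\rO_*(n^{-1/2}).
\]
By concavity, the left side is at most $-\Lambda|u|/4$ for $|u|>\Lambda$. Now (ii) follows from \eqref{eq:dual}.
\end{proof}

\subsection{Proof of Proposition \ref{thm:Gauss}}

\textit{Step 1: a bound for all $(B,K)$.}
Apply \eqref{eq:frame} to both integrals in \eqref{eq:exact}. For the inner one, the data $(\sA,B,D,Q)$ are
\[
(A'^\dg,\ \wt B^\dg,\ -A_{12}^\dg K^\dg,\ I-KK^\dg).
\]
By \eqref{eq:GV}, the two prefactors in \eqref{eq:frame} multiply to
\begin{equation}
e^{-2m\phi(\eta^2)}\,|\det\bG_V|^{-m}\,e^{-\eta^2\|K\|_\rF^2/\tau}.
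\label{eq:prefactor}
\end{equation}
The first factor cancels against the exponential in Lemma \ref{thm:det}(i). With Lemma \ref{thm:frame}(i) we get
\[
F\le\Upsilon^C(1+R)^C\cD_1^{2m}e^{-4\lambda(\|K\|_\rF^2+\|B\|_\rF^2)},\qquad
\lambda:=\frac{\eta^2}{4\tau(1+\eta^2+\|A\|^2)}\ge\Upsilon^{-C}.
\]
By \eqref{eq:symmetry}, the same bound holds with $\wt B$ in place of $B$ in the exponent. Take the geometric mean of the two bounds and absorb $(1+R)^C$. This gives
\begin{equation}
F\le\Upsilon^C\,\cD_1^{2m}\,e^{-\lambda R^2}.
\label{eq:global}
\end{equation}

\textit{Step 2: asymptotics.}
Assume \eqref{eq:regime}. Put $\wh R:=R(\wh B,\wh K)$ and $\varrho:=\sqrt{\sigma/\theta}=t\sigma/\eta$, so that $\cD_\varrho(B,K)=\cD_1(\wh B,\wh K)$. Now $\lambda\ge n\Lambda^{-C}$ and $\cD_1\le\Lambda^C\cD_\varrho$. Thus \eqref{eq:global} gives, for some $C_1=C_1(m)$,
\begin{equation}
F\le n^C\,\cD_\varrho^{2m}\exp(-\Lambda^{-C_1}\wh R^2).
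\label{eq:tail}
\end{equation}
We claim that for $\wh R\le\Lambda^{C_1+1}$,
\begin{equation}
F=c''_m\,(n^3\theta^2\sigma)^{m^2}\,\cD_\varrho^{2m}\,\big(e^{-\wh R^2}+\rO_*(n^{-1/4})\big),
\label{eq:local}
\end{equation}
where $c''_m>0$ depends only on $m$.

In this range $B$, $\wt B$, and $K$ are $\rO_*(n^{-1/2})$, so Lemma \ref{thm:frame}(ii) applies to both integrals. For the outer one, let $E$ run over $H$, $\wt H$, $AH$, and $HA^\dg$. For the inner one, at fixed $V$, use the test matrices $V_\perp^\dg EV_\perp$ and $V_\perp^\dg EV$. By the bounds used in Step 1, the complements of the two sets $\cG$ contribute at most $n^Ce^{-\Lambda}\cD_\varrho^{2m}$ to $F$.

Write $\simeq$ for equality up to $\rO_*(n^{-1/4})$. We have $W=V_\perp\Xi+\rO_*(n^{-1/2})$, and $V_\perp(A'A'^\dg+\eta^2)^{-1}V_\perp^\dg$ differs from $\wt H$ by bounded rank. So on the two sets $\cG$,
\[
V^\dg EV\simeq t\bra EH\ket I,\qquad W^\dg EW\simeq t\bra E\wt H\ket I,\qquad W^\dg EV\simeq0,\qquad V^\dg EW\simeq0 .
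\]
Using $\wt HA=AH$ and $\bra\wt H^2\ket=\alpha_2$, we find at $y=\eta$ that
\begin{gather*}
\bG_V\simeq t\begin{pmatrix}i\alpha_1/\eta&\beta\\\overline\beta&i\eta\alpha_2\end{pmatrix}\otimes I,\qquad
\bG_{12}\simeq\bG_{21}\simeq t\begin{pmatrix}0&\beta\\\overline\beta&0\end{pmatrix}\otimes I,\\
\bG_{11}\simeq it\eta\alpha_2I,\qquad\bG_{22}\simeq(it\alpha_1/\eta)I .
\end{gather*}
Hence $\bS\simeq(it\sigma/\eta)I=i\varrho I$. By \eqref{eq:detratio} and \eqref{eq:GV},
\[
\frac{e^{\phi_\circ(\eta^2)}}{e^{\phi(\eta^2)}\cD_\varrho}\simeq(t\eta\alpha_2)^{2m},\qquad
|\det\bG_V|\simeq(t^2\alpha_2\sigma)^m,\qquad
I+A_{12}H'A_{12}^\dg\simeq\frac1{t\sigma}I .
\]
Thus $\Psi$ and $|\det\bG_V|$ are constant on these sets, up to relative errors $\rO_*(n^{-1/4})$.

For the inner integral $\wt\sH=H'$. The terms in the exponent involving $K$, from \eqref{eq:prefactor} and from Lemma \ref{thm:frame}(ii), add up to
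\[
-\frac{\eta^2}{\tau}\tr K(I+A_{12}H'A_{12}^\dg)K^\dg\simeq-n\theta\|K\|_\rF^2 .
\]
The other terms are $-n\sigma\|B\|_\rF^2$ and $-n\sigma\|\wt B\|_\rF^2$, so the total is $-\wh R^2$. With Lemma \ref{thm:det}(ii), the constant factors multiply to
\[
c_m\,q_0^2\,(t^2\alpha_2\sigma)^{-m^2}\,\tau^{-4m^2}(n\alpha_2)^{-2m^2}(t\eta\alpha_2)^{4m^2}=c''_m(n^3\theta^2\sigma)^{m^2}.
\]
This proves \eqref{eq:local}.

\textit{Step 3: integration.}
Put $\fl:=\cD_1^{2m}\fm$. The function $\cD_1$ is invariant under the joint dilation of $(B,K)$. So $\fl$ is homogeneous under this dilation, of some degree $d$ with $0<d\le C$. By the separate homogeneity of $\fm$, the image of $\cD_\varrho^{2m}\fm$ under $(B,K)\mapsto(\wh B,\wh K)$ is $\fl$ times a constant between $n^{-C}$ and $n^C$.

Take $A=0$, $t=1$, and one large $n$. Then $|\cM_{0,1}|<\infty$ by \eqref{eq:finite}, and \eqref{eq:local} bounds $F/\cD_\varrho^{2m}$ from below on $\{\wh R\le1\}$. Hence $\fl(R\le1)<\infty$, and
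\[
\fl(R\le u)=u^d\,\fl(R\le1)\qquad\mbox{for all }u>0 .
\]
So $e^{-R^2}\fl$ is finite. Integrating \eqref{eq:global} gives $|\cM_{A,t}|\le\Upsilon^C\lambda^{-d/2}$, which proves (i).

Under \eqref{eq:regime}, use \eqref{eq:local} for $\wh R\le\Lambda^{C_1+1}$ and \eqref{eq:tail} elsewhere. We get
\[
\int\Big|\frac{F}{c''_m(n^3\theta^2\sigma)^{m^2}\cD_\varrho^{2m}}-e^{-\wh R^2}\Big|\,\fl(d\wh B,d\wh K)\le\Lambda^Cn^{-1/4}+n^Ce^{-\Lambda}.
\]
Choosing $c_0$ small proves both assertions of (ii). \qed

\section{Smooth Noise}
\label{sec:smooth}

We now assume (A1) and (A2), with $z=0$. Constants implied by $\rO(\cdot)$ may depend on $m$, $f$, $L$, and the fixed parameters introduced below. An event is called \textit{overwhelming} if its complement has probability $\rO(n^{-p})$ for every $p$.

\subsection{Reverse heat flow with a pointwise error}

Let $\cL:=\Delta/4$ on $\C$. Then $e^{s\cL}$ is convolution with the complex Gaussian law of variance $s$. The construction below is that of \cite{EPRSY}. A bound in total variation would say nothing on the null set $\cX_\mu(0)$, so we dominate the error pointwise by a Gaussian convolution.

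\begin{lem}
\label{thm:reverse}
Fix integers $J,q\ge2$. For $0<s<1$ there are probability densities $g_0$ and $g_1$ such that, everywhere on $\C$,
\[
|f-e^{s\cL}g_0|\le\rO(s^J)\,e^{s\cL}g_1 .
\]
The density $g_1$ does not depend on $s$ and has a finite $q$-th moment. Each moment of $g_0$ is bounded uniformly in $s$. Under $g_0$, the means of $x$, $x^2$, and $|x|^2-(1-s)$ are $\rO(s^J)$.
\end{lem}
\begin{proof}
Put $g:=\sum_{j<J}(-s\cL)^jf/j!$. This function is bounded in the Schwartz space uniformly in $s$. Its integrals against $1,x,x^2,|x|^2$ are $1,0,0,1-s$. Differentiation in $s$ gives
\[
e^{s\cL}g-f=\int_0^s\frac{(-u)^{J-1}}{(J-1)!}\,e^{u\cL}\cL^Jf\,du .
\]
Let $v(x):=(1+|x|)^{-q-3}$. For $0\le u\le1$, the ratio $e^{u\cL}v/v$ is bounded above and below. Hence $|e^{s\cL}g-f|\le\rO(s^J)e^{s\cL}v$.

All derivatives of $f$ vanish almost everywhere on $\{f=0\}$, and so does $g$. On $\{f>0\}$ put $a:=\sum_{1\le j<J}|\cL^jf|/f$. The negative part of $g$ satisfies
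\[
g_-\le f\,(sa-1)_+\le s^Jfa^J .
\]
By (A1) and the Cauchy--Schwarz inequality, $fa^J$ has finite moments of all orders. Take $g_0:=g_+/\int g_+$. Then $|g_0-g|\le\rO(s^J)(fa^J+v)$ almost everywhere. The lemma follows with $g_1$ proportional to $fa^J+v$.
\end{proof}

\subsection{Stability of the two scales}

Let $s:=n^{-\epsilon}$, where $\epsilon>0$ is small in terms of $m$, and assume $J\epsilon\ge20$. Let $X_0$ have i.i.d.\ entries with density $g_0$, and put
\[
A_1:=A+\sqrt{t/n}\,X_0,\qquad t_1:=st .
\]

We use the global law of Erd\H os, Kr\"uger, and Schr\"oder \cite[Theorem 2.1 and Corollary 2.3]{EKS19}, in the following special case. There is an absolute $\delta_0>0$ such that the following holds. Let $\|A\|=\rO(1)$. Let $X_1$ have i.i.d.\ entries with $\E x=\E x^2=0$ and $\E|x|^2=t_0$, and with each moment bounded uniformly in $n$. Let $\bG_1(y)$ be defined like $\bG(y)$, for the matrix $A+X_1/\sqrt n$. For $n^{-\delta_0}\le y\le1$ and deterministic $\mathbf E$ with $\|\mathbf E\|\le1$, the event
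\begin{equation}
\|X_1\|=\rO(\sqrt n),\qquad n^{-1}\big|\tr\mathbf E\,(\bG_1(y)-\mathbf M)\big|\le n^{-1/2}
\label{eq:globallaw}
\end{equation}
is overwhelming. Here $\mathbf M$, with $n\times n$ blocks $\mathbf M^{ab}$, is the unique solution with positive imaginary part of
\[
\mathbf M^{-1}=\bA-iy-t_0\big(\bra\mathbf M^{22}\ket I\oplus\bra\mathbf M^{11}\ket I\big).
\]

\begin{lem}
\label{thm:scales}
On an overwhelming event, $(A_1,t_1)$ satisfies the assumptions of Proposition \ref{thm:Gauss}{\rm(ii)}, and its scales \eqref{eq:scales} satisfy
\[
\sigma_1=\sigma+\rO(n^{-2/9}),\qquad\theta_1=\theta+\rO(n^{-2/9}).
\]
\end{lem}
\begin{proof}
For $\zeta$ near $0$, let $\eta(\zeta)$ solve $t\bra H\ket=1$ for the matrix $A-\zeta$. Put $u(\zeta):=\bra(A-\zeta)H\ket$ at this solution. At $\zeta=0$ we have
\[
\partial_\zeta H=H(A^\dg-\partial_\zeta\eta^2)H .
\]
Since $\bra H\ket$ is constant, $\partial_\zeta\eta^2=\overline\beta/\alpha_2$. Using $AHA^\dg=I-\eta^2\wt H$, we get
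\begin{equation}
|\partial_\zeta\eta^2|\le\|A\|,\qquad\partial_\zeta u=-\alpha_1-|\beta|^2/\alpha_2=-\sigma .
\label{eq:derivative}
\end{equation}
The same computation applies at other points $\zeta$. It also applies to the functions $\eta_1(\zeta)$ and $u_1(\zeta)$ formed from $(A_1,t_1)$, wherever a solution $\eta_1>0$ exists.

A real affine map within $\rO(s^J)$ of the identity makes the three moment relations of Lemma \ref{thm:reverse} exact. Applied to the entries of $X_0$, it changes $A_1$ by $\rO(n^{-10})$ on an overwhelming event. So \eqref{eq:globallaw} applies to $A_1-\zeta$, with $t_0=(1-s)t$ and error $\rO(n^{-1/2})$.

We use it at the three points $\zeta=0$, $n^{-1/4}$, $in^{-1/4}$, with $y=s\eta(\zeta)$. Direct substitution shows that $\mathbf M$ is the matrix $\bG(\eta(\zeta))$ of $A-\zeta$. Write $H_1(x):=((A_1-\zeta)^\dg(A_1-\zeta)+x)^{-1}$. Taking traces of blocks gives
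\[
t_1\bra H_1(y^2)\ket=1+\rO(n^{-1/2}),\qquad\bra(A_1-\zeta)H_1(y^2)\ket=u(\zeta)+\rO(n^{-1/2}).
\]
The function $1/\bra H_1(x)\ket$ has derivative $\bra H_1^2\ket/\bra H_1\ket^2\ge1$. So at the three points $\eta_1$ exists, and
\[
\eta_1=s\eta+\rO(n^{-1/2}),\qquad u_1=u+\rO(s^{-2}n^{-1/2}).
\]
For small $\epsilon$ this gives \eqref{eq:regime}.

By the first part of \eqref{eq:derivative}, $\eta_1$ exists and is of order $s$ on the whole disk $|\zeta|\le n^{-1/4}$. The second derivatives of $u_1$ are polynomials in $1/\bra H_1^2\ket\le t_1^2$ and in normalized traces of products of $H_1$, $A_1-\zeta$, and $(A_1-\zeta)^\dg$. On the disk they are therefore $\rO(s^{-C'})$, with an absolute constant $C'\ge2$. The second derivatives of $u$ are $\rO(1)$.

Comparing difference quotients at the three points, we get $\sigma_1=\sigma+\rO(s^{-C'}n^{-1/4})$ from \eqref{eq:derivative}. Since $\eta_1/t_1=\eta/t+\rO(s^{-1}n^{-1/2})$, the same bound holds for $\theta_1-\theta$. Taking $\epsilon$ small finishes the proof.
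\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $C$ be the exponent in Proposition \ref{thm:Gauss}, and take $q\ge C$. Let $\rho$ be the density of \eqref{eq:model}, and let $\rho_0$ be the density of $A_1+\sqrt{t_1/n}\,G$, with $G$ an independent Ginibre matrix.

Write $\delta_n=\rO(s^J)$ for the coefficient in Lemma \ref{thm:reverse}. Expanding the product over the entries gives, pointwise,
\[
\big|f^{\otimes n^2}-(e^{s\cL}g_0)^{\otimes n^2}\big|\le(e^{s\cL})^{\otimes n^2}\pi_n,\qquad
\pi_n:=(g_0+\delta_ng_1)^{\otimes n^2}-g_0^{\otimes n^2}.
\]
The measure $\pi_n$ is a positive combination of product laws with bounded $q$-th moments. Its total mass is $\rO(n^2s^J)$. By Proposition \ref{thm:Gauss}(i), which holds for every initial matrix,
\[
\int|\rho-\rho_0|\,d\omega\le\int\big|\cM_{A+\sqrt{t/n}\,X',\,t_1}\big|\,\pi_n(dX')=\rO(n^{C+2}s^J).
\]
We fix $J$ so large that this is $\rO(n^{-C-1})$.

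The image of $\rho_0\,d\omega$ under $M\mapsto(B,K)$ is $\E\,\cM_{A_1,t_1}$. Let $\mathcal E$ be the event of Lemma \ref{thm:scales}. By Proposition \ref{thm:Gauss}(i) and the Cauchy--Schwarz inequality, $\mathcal E^c$ contributes mass $\rO(n^{-C-1})$. By Proposition \ref{thm:Gauss}(ii), $\mathcal E$ contributes mass at least $n^{-C}/2$. Hence $0<\int\rho\,d\omega<\infty$, and the conditioned law of $(B,K)$ is within $\rO(n^{-1})$ of the normalization of $\E[1_{\mathcal E}\,\cM_{A_1,t_1}]$.

This normalized measure is a mixture of laws under which $(\sqrt{n\sigma_1}B,\sqrt{n\theta_1}K)$ is within $n^{-2/9}$ of $\LL_\mu$. It remains to replace $(\sigma_1,\theta_1)$ by $(\sigma,\theta)$, which are bounded above and below in terms of $L$. Dilate $B$ and $K$ by factors $1+\rO(\varepsilon)$. This multiplies $\fm$ and $\cD_1$ by $1+\rO(\varepsilon)$, and it changes $R^2$ by $\rO(\varepsilon)R^2$. So it moves $\LL_\mu$ by $\rO(\varepsilon)$ in total variation. By Lemma \ref{thm:scales} we may take $\varepsilon=n^{-2/9}$. The total error is $\rO(n^{-2/9})$, which is at most $n^{-1/5}$ for large $n$. \qed

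\section{Future Problems}
\label{sec:future}

\begin{description}
\item{(1)} Our theorems concern complex matrices in the bulk. At the edge the maximum of $\phi$ approaches $x=0$, and the Gaussian approximation of \eqref{eq:dual} fails. The laws at the edge and for real matrices remain to be found. It would also be desirable to remove the smoothness in (A1).
\item{(2)} We have kept $\mu$ fixed, whereas the diagrams in the Toeplitz model of \cite{MKS} have a number of boxes of order $n$. The ensembles of Section \ref{sec:ensembles} can be defined in that regime too, but our estimates do not cover it.
\item{(3)} Theorem \ref{thm:main} describes the stationary diffusion of Proposition \ref{thm:process} at a single time. We do not know whether the generalized condition numbers have a scaling limit as a process.
\end{description}

\appendix
\section{Proof of the duality formula \eqref{eq:dual}}
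\label{sec:dual}

The formula is known; see \cite{Gre16,MO} for dualities of this kind. We recall the argument. Let $p=2m$, and take anticommuting vectors $\chi_a,\overline\chi_a,\psi_a,\overline\psi_a$ for $a=1,\dots,p$. Then $|\det Z|^{2p}$ is the Berezin integral of
\[
\exp\Big(-\sum_a\overline\chi_aZ\chi_a-\sum_b\overline\psi_bZ^\dg\psi_b\Big).
\]
For $Z=A_\circ+\sqrt\tau\,G$, averaging over $G$ replaces $Z$ by $A_\circ$ and produces the factor
\[
\exp\Big(-\tau\sum_{a,b}(\overline\chi_a\cdot\psi_b)(\overline\psi_b\cdot\chi_a)\Big)
=\E\exp\Big(-\sum_{a,b}\Phi_{ab}\,\overline\chi_a\cdot\psi_b+\sum_{a,b}\overline{\Phi_{ab}}\,\overline\psi_b\cdot\chi_a\Big).
\]
Here $\Phi/\sqrt\tau$ is a $p\times p$ Ginibre matrix. Performing the Berezin integral gives
\[
\Psi=\E\det\begin{pmatrix}I\otimes A_\circ&\Phi\otimes I\\-\Phi^\dg\otimes I&I\otimes A_\circ^\dg\end{pmatrix}
=\E\prod_{a=1}^p\det(x_a+A_\circ^\dg A_\circ),
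\]
where the $x_a$ are the eigenvalues of $\Phi^\dg\Phi$. Their joint density is a constant times $\tau^{-p^2}\prod_{a<b}(x_a-x_b)^2\prod_ae^{-x_a/\tau}$. This gives \eqref{eq:dual}.

\section{Explicit laws for a Jordan block of size two}
\label{sec:two}

Let $\mu=(2)$. By unitary changes of the two frames we may take
\[
B=\begin{pmatrix}0&\sqrt y\\0&0\end{pmatrix},\qquad
K=\begin{pmatrix}\sqrt{u_1}&v\\0&\sqrt{u_2}\end{pmatrix}.
\]
Up to constants, $dK=u_1\,du_1\,du_2\,d^2v$, $\nu^\rc=dy$, and $\nu^\rs=y\,dy$. The squared generalized condition number is $x=y/u_2$, and
\[
\cD_1=1+x,\qquad R^2=(1+x)u_1+u_2+y+|v|^2,\qquad w^\rs=\frac{u_1+u_2}{2u_1u_2^2}.
\]
Integrating out $v$ and $u_1$, we find that $(y,u_2)$ has density proportional to
\[
u_2^2\,e^{-u_2-y}\quad\mbox{under }\LL^\rc_\mu,\qquad
y\,(3+u_2+y)\,e^{-u_2-y}\quad\mbox{under }\LL^\rs_\mu .
\]
In the first case $x$ has the law of $\gamma_1/\gamma_3$, in agreement with \eqref{eq:gammas}. In the second case $y/(y+u_2)$ has density $2u$ on $[0,1]$. Thus, under (A1) and (A2), $\kappa_1$ stays of order one as $n\to\infty$, and
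\[
\PP^\rc_{\mu,z}\Big(\frac\sigma\theta\kappa_1^2\le x\Big)\to1-\frac1{(1+x)^3},\qquad
\PP^\rs_{\mu,z}\Big(\frac\sigma\theta\kappa_1^2\le x\Big)\to\frac{x^2}{(1+x)^2}.
\]

\end{document}
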